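# Inadmissibility of Repeated Significance Tests with Prespecified Look-Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A group sequential test examines a Wiener process with unknown drift at times fixed in advance, whereas a time-adaptive test lets each look determine the time of the next. We prove that every group sequential test which can stop at a look other than its first and last is inadmissible, whatever its boundaries. On any bounded range of drifts, it is dominated in error probabilities, expected duration and expected number of looks by a nonrandomized time-adaptive test with the same size and first look, no more looks, and no greater maximal duration. If randomization is allowed, the expected duration and the risk can be lowered at every real drift.

The reason is that the duration of a Bayes procedure has no atoms between the first look-time and the maximal duration. This holds in every dimension and for every finite set of decisions. We also prove that a final sample size given by an algebraic function of the interim statistic is inadmissible, which covers the usual conditional power rules. Among two-look tests with interval boundaries and a fixed maximal duration, an inequality for Mills' ratio identifies exactly those which cannot be improved.

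**Key words and phrases:** admissibility; Bayesian decision theory; conditional power; group sequential test; Mills' ratio; time-adaptive design.

## 1 Introduction

The question studied here is whether it can be optimal to fix in advance the times at which a sequential experiment will be examined. The data are modeled by $W(t)=W_0(t)+\theta t$, where $W_0$ is a standard Wiener process, $\theta$ is unknown, and $t$ measures information or sample size. The main example is the test of $H_0:\theta\le0$ against $H_1:\theta>0$. We show that with three or more looks the answer is no, and that a single competitor does better at all drifts in any prescribed bounded range.

### 1.1 Motivation

Clinical trials are commonly monitored by the tests of Pocock (1977) and O'Brien and Fleming (1979), or by error-spending versions of them (Lan and DeMets 1983), on a schedule that does not depend on the observed treatment effect. Boundaries and schedules within this class have been optimized by Hald (1975), Eales and Jennison (1992), and Brittain and Bailey (1993), and recently by Ham, Jasin and Zhao (2026) and He et al. (2026).

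Schmitz (1993) and Leifer and Slud (2002) allowed each look-time to depend on the earlier data. The latter authors were prompted by the mismatch between Bayes procedures and the trials run in practice. They admitted general priors and losses together with error constraints, and computed a two-look optimum whose second look-time varies with the first statistic. A separate literature chooses the final sample size to attain a given conditional power (Proschan and Hunsberger 1995, Cui, Hung and Wang 1999, Mehta and Pocock 2011).

The best-known comparison favors fixed schedules. Tsiatis and Mehta (2003) showed that an adaptive test can be improved by a group sequential test, provided the latter may look at every time the former might use. The work closest to ours is Jennison and Turnbull (2006). They used a complete class theorem, for finite sets of drifts and permitted look-times, to criticize designs based on nonsufficient statistics. For particular criteria, they also found numerically that the best adaptive test slightly outperforms the best nonadaptive test with equally many looks. Further numerical comparisons appear in Lokhnygina and Tsiatis (2008), Jennison and Turnbull (2015), and Anderson and Pedley (2026). In the last of these, none of the designs compared had uniformly smaller expected sample size.

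Such computations treat one criterion at a time. They leave open whether a given group sequential test, although based on a sufficient statistic, is optimal for some other prior or loss. We settle this question, and the corresponding one for algebraic conditional power rules.

Our reduction to Bayes problems is the separation argument of Wald (1950); see Brown, Cohen and Strawderman (1980) for complete classes of fully sequential tests. Randomization is removed by the method of Dvoretzky, Wald and Wolfowitz (1951). The new steps show that no Bayes problem can have the procedures in question as solutions.

### 1.2 Problem Formulation

Fix a maximal number of looks $K\ge2$ and a maximal duration $T<\infty$. A *procedure* $\delta$ consists of look-times $0<\tau_1<\dots<\tau_\nu\le T$, with $1\le\nu\le K$, and a terminal decision $\chi$ in a finite set $Z$. Its *duration* is $\tau=\tau_\nu$, and we put $\tau_j=\tau$ for $j>\nu$. Let $V$ be an auxiliary random element independent of $W$, and let
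$$\mathcal G_j=\sigma\big(V,\ W(\tau_i):i\le j\big).$$
We require $\tau_{j+1}$ to be $\mathcal G_j$-measurable for $j\ge0$, and $\chi$ to be $\mathcal G_K$-measurable. The procedure is *nonrandomized* if it does not use $V$.

The class of all procedures is $\mathcal D$. For a fixed $t_1\in(0,T)$, the subclass with $\tau_1\equiv t_1$ is $\mathcal D_1$. Both classes are closed under mixing. We say that $\delta\in\mathcal D_1$ has an *interior atom* if $P_0(\tau=t^*)>0$ for some $t^*\in(t_1,T)$.

For use in Section 7, we allow $W$ and $\theta$ to be $d$-dimensional. For bounded $\mathcal G_K$-measurable $F$,
$$E_\theta F=E_0\big[F\,\Lambda_\theta(\tau,W(\tau))\big],\qquad \Lambda_\theta(t,y)\equiv e^{\theta\cdot y-|\theta|^2t/2}. \tag{1}$$
In particular, whether an event has positive probability does not depend on $\theta$. We write $\phi_s$ for the density of $W_0(s)$. When $d=1$, $\phi$ and $\Phi$ are the standard normal density and distribution function.

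A *test* is a procedure with $d=1$ and $Z=\{0,1\}$, where $\chi=1$ means rejection of $H_0$. Put
$$\psi(\delta,\theta)=P_\theta(\chi=1),\qquad N(\delta,\theta)=E_\theta\tau,\qquad n(\delta,\theta)=E_\theta\nu .$$
The probability $q(\delta,\theta)$ of a wrong decision is $\psi(\delta,\theta)$ for $\theta\le0$ and $1-\psi(\delta,\theta)$ for $\theta>0$. A test $\delta'$ *dominates $\delta$ on $[-B,B]$* if
$$\begin{gathered}\psi(\delta',0)=\psi(\delta,0),\qquad q(\delta',\theta)<q(\delta,\theta)\ \text{ for }0<|\theta|\le B,\\ N(\delta',\theta)<N(\delta,\theta)\ \text{ for }|\theta|\le B.\end{gathered}$$
Our problem is the following.

> **Problem D.** Given a test $\delta\in\mathcal D_1$ and $B>0$, find
>
> (I) a nonrandomized $\delta'\in\mathcal D_1$ which dominates $\delta$ on $[-B,B]$;
>
> (II) a $\delta'\in\mathcal D$ which dominates $\delta$ on $[-B,B]$ and satisfies
> $$\sup_{\theta\in\mathbb R}\Big\{N(\delta',\theta)-N(\delta,\theta)+Be^{B|\theta|}\big[q(\delta',\theta)-q(\delta,\theta)\big]_+\Big\}<0. \tag{2}$$

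We call $\delta$ *improvable* if both parts have solutions for every $B$. It is *strongly improvable* if the solutions can also be chosen with $n(\delta',\theta)<n(\delta,\theta)$ for $|\theta|\le B$.

**Remark 1.1.** Inequality (2) gives inadmissibility in the usual sense, on the whole real line, for every risk $c_0(\theta)N(\delta,\theta)+c_2(\theta)q(\delta,\theta)$ with $c_0>0$, $c_2\ge0$ and $c_2/c_0$ bounded by an exponential. It also shows that outside $[-B,B]$ no error probability rises by more than $Te^{-B^2}/B$. Hence if $\psi(\delta,\cdot)$ is strictly increasing and $B$ is large, $\delta'$ keeps the level on all of $H_0$. □

A procedure is *group sequential* if there are constants $t_1<\dots<t_K\le T$ with $\tau_j=t_j$ on $[\nu\ge j]$. Its regions may be arbitrary.

A group sequential test is *standard* if it has the following form. At look $j<K$ it accepts when $W(t_j)\le a_j$, rejects when $W(t_j)\ge b_j$, and otherwise continues. Here $-\infty\le a_j<b_j\le\infty$, and at least one of $a_j,b_j$ is finite. At look $K$ it rejects exactly when $W(t_K)\ge c$, for a real constant $c$.

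### 1.3 Organization of the paper

Section 2 shows that a test which is not improvable solves a Bayes problem. Section 3 proves that solutions of such problems have no interior atoms and deduces the main result, Theorem 3.2. Section 4 treats algebraic sample-size rules. Section 5 completes the classification of standard tests, and Section 6 constructs an explicit improvement. Section 7 covers several parameters and several decisions. Section 8 explains why error probabilities must be compared on bounded ranges. Two technical arguments are placed in the Appendix.

## 2 Reduction to a Lagrange Multiplier Problem

Call a function $G$ on $[t_1,T]\times\mathbb R^d$ *regular* if it is of class $C^{1,2}$ and, for every $p>1$,
$$\|G\|(t,y)\equiv\big(|G|+|\partial_tG|+|\nabla G|\big)(t,y)\le C_p\,e^{p|y|^2/(2t)}.$$
For $t\ge t_1$ we have
$$\Lambda_\theta(t,y)\le \exp\Big\{\frac{p|y|^2}{2t}-\Big(1-\frac1p\Big)\frac{|\theta|^2t_1}{2}\Big\}. \tag{3}$$
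Therefore $\int e^{B|\theta|}\Lambda_\theta\,\pi(d\theta)$ is regular for every finite measure $\pi$ and every $B\ge0$.

Let $\mathcal H=\partial_t+\frac12\nabla^2$, where $\nabla^2$ is the Laplacian in $y$. Then $\mathcal H\Lambda_\theta=0$. The following bound, proved in Appendix A.1, justifies our interchanges of limits and expectations.

**Lemma 2.1.** *Let $G$ be regular, $p>1$ and $\rho_0<\infty$. There is an integrable random variable $\Gamma$ such that*
$$(1+|W_0(r)|)\;\|G\|\big(t+\rho^2r,\ y+\rho W_0(r)\big)\le\Gamma\,e^{p|y|^2/(2t)}$$
*whenever $t\ge t_1$, $0<\rho\le\rho_0$, $0\le r\le T$ and $t+\rho^2r\le T$.*

By this lemma and Itô's formula, a regular $G$ with $\mathcal HG=0$ is a $P_0$-martingale along $W$ from any starting point $(t,y)$.

Given regular functions $G_{j,z}$ for $j\le K$ and $z\in Z$, consider

> **Problem L.** Find $\delta\in\mathcal D_1$ which, for every $R<\infty$, minimizes over $\mathcal D_1$ the risk
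> $$E_0\big[G_{\nu,\chi}(\tau,W(\tau));\ |W(t_1)|\le R\big].$$

These risks are finite by Lemma 2.1. Suppose the untruncated risks are also finite. Then Problem L is equivalent to minimizing them, because two procedures can be spliced according to the value of $W(t_1)$.

**Lemma 2.2.** *Let $\delta\in\mathcal D_1$, let $\theta_1,\dots,\theta_m$ be drifts, and let $F_1,\dots,F_m$ be bounded Borel functions. Some nonrandomized member of $\mathcal D_1$ has the same vector $\big(E_{\theta_i}F_i(\nu,\chi,\tau)\big)_{i\le m}$ as $\delta$.*

**Proof.** Given two nonrandomized procedures, use the first when $W(t_1)$ falls in a Borel set and the second otherwise. The laws of $W(t_1)$ are nonatomic. Lyapunov's theorem (Rudin 1991, Theorem 5.5) therefore shows that the vectors attained without randomization form a convex subset of $\mathbb R^m$. Conditioning on $V$ exhibits the vector of $\delta$ as the mean of a random point of this set, and such a mean belongs to the set (Ferguson 1967, Section 2.7). □

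**Remark 2.1.** Since $E_\theta F=E_0[F\Lambda_\theta(T,W(T))]$, the first two derivatives of $E_\theta F$ in $\theta$ are bounded by a constant times $\sup|F|$, uniformly over procedures. Applying Lemma 2.2 on a fine grid thus gives uniform approximation on compact sets of drifts. When $d=1$, Rolle's theorem upgrades this to approximation in $C^1[-B,B]$, and we may keep exact equality at $\theta=0$. □

The next lemma will exclude multipliers which make sampling free.

**Lemma 2.3.** *Let $\delta$ take every decision with positive probability and solve Problem L with $G_{j,z}=jh+D_z$. Here $h=\int\Lambda_\theta\,\varrho(d\theta)$ for a finite measure $\varrho$, each $D_z(t,W(t))$ is an integrable $P_0$-martingale, and each $D_z(T,\cdot)$ is real analytic. Suppose either that $P_0(t_1<\tau<T)>0$, or that $\varrho=0$ and $P_0(\tau<T)>0$. Then $\varrho=0$ and the functions $D_z(T,\cdot)$ all coincide.*

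**Proof.** By optional stopping, $h$ and $D_z$ may be evaluated at $(T,W(T))$ in the risk. Compare $\delta$ with the procedure which takes its second look at $T$ and then minimizes $D_z$. In the first case make this change only on $[\nu\ge2]$, and in the second case make it always. The comparison shows that $D_\chi=\min_zD_z$ a.s. on the event where the change is made.

For some $z_0$, that event meets $[\tau<T,\chi=z_0]$ with positive probability. On the intersection, $W(T)$ has an everywhere positive density. Hence $D_{z_0}(T,\cdot)\le D_z(T,\cdot)$ for all $z$.

Now compare $\delta$ with stopping at $t_1$ and deciding $z_0$. This gives
$$E_0\big[(\nu-1)h+(D_\chi-D_{z_0})\big]\le0,$$
and both terms are nonnegative. So $\varrho=0$, and each $D_z(T,\cdot)-D_{z_0}(T,\cdot)$ vanishes on a set of positive measure, hence everywhere. □

**Proposition 2.1.** *Let $\delta\in\mathcal D_1$ be a test with $0<\psi(\delta,0)<1$. Suppose that either*

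*(a) $P_0(t_1<\tau<T)>0$ and $\delta$ is not strongly improvable, or*

*(b) $P_0(\tau<T)>0$ and $\delta$ is not improvable.*

*Then $\delta$ solves Problem L with*
$$G_{j,z}(t,y)=t\,g(t,y)+j\,h(t,y)+z\,D(t,y), \tag{4}$$
*where:*

1. *$g=\int\Lambda_\theta\,d\pi$ and $h=\int\Lambda_\theta\,d\varrho$ for finite measures $\pi\ne0$ and $\varrho$, with $\varrho=0$ in case (b);*
2. *$D$ is regular, extends holomorphically to $\{\operatorname{Re}t>0\}\times\mathbb C$, and satisfies $\mathcal HD=0$;*
3. *$\kappa\equiv-\partial_yD$ is a mixture of the $\Lambda_\theta$ with respect to a nonnegative measure.*

**Proof.** For some $B$, one part of Problem D has no solution, the requirement on $n$ being included in case (a). We treat part (I) here and part (II) in Appendix A.2.

For $\delta'\in\mathcal D_1$, let $\Delta$ denote a characteristic of $\delta'$ minus that of $\delta$. Set
$$f(\delta')=\Big(\Delta N(\theta),\ \ \Delta n(\theta),\ \ -\frac{\Delta\psi(\theta)-\Delta\psi(0)}{\theta}\Big)\in C[-B,B]^3, \tag{5}$$
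omitting the second component in case (b). Let $\mathcal S$ be the set of pairs $(f,a)$ such that, for some $\delta'$, we have $f>f(\delta')$ pointwise in every component and $a=\Delta\psi(0)$.

The set $\mathcal S$ is convex. Mixing two tests of different sizes shows that it has interior points. It does not contain $(0,0)$, since otherwise Remark 2.1 would give a solution of (I). By the Hahn–Banach theorem, some nonzero continuous linear functional is nonnegative on $\mathcal S$. Since $f$ may be increased freely, the functional is given by nonnegative measures $\pi,\varrho,m$ and a real number $\lambda$. Thus, for all $\delta'\in\mathcal D_1$,
$$\int\Delta N\,d\pi+\int\Delta n\,d\varrho-\int\frac{\Delta\psi(\theta)-\Delta\psi(0)}\theta\,m(d\theta)+\lambda\,\Delta\psi(0)\ge0 .$$
By (1), $\delta$ solves Problem L for (4), with
$$D=\lambda-\int\frac{\Lambda_\theta-1}{\theta}\,m(d\theta),\qquad \kappa=\int\Lambda_\theta\,m(d\theta). \tag{6}$$
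If $\pi=0$, Lemma 2.3 gives $\varrho=0$ and $D(T,\cdot)\equiv0$. Then $m=0$ and $\lambda=0$, although the functional is nonzero. Hence $\pi\ne0$. □

## 3 Durations of Bayes Procedures

When $G_{j,z}$ is a loss integrated against the likelihood, $\mathcal HG_{j,z}$ is the marginal cost of sampling. The following theorem requires only that this cost be positive.

**Theorem 3.1.** *Let $d\ge1$, let $Z$ be finite, and let the $G_{j,z}$ be regular with $\mathcal HG_{j,z}>0$. Then no solution of Problem L has an interior atom.*

**Proof.** The idea is as follows. If a set of interim values of positive measure all lead to the same next look-time, then the conditional risk at that time must satisfy $\mathcal HU=0$ throughout space. This is impossible where the procedure stops.

All probabilities are computed under $P_0$. Suppose a solution $\delta$ has an interior atom at $t^*$. Choose $k\ge2$, $z$ and $R$ so that
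$$A=\big[\nu\ge k,\ \tau_k=t^*,\ |W(t_1)|\le R\big]\in\mathcal G_{k-1}$$
meets $[\nu=k,\chi=z]$ with positive probability. Put
$$H=\big(V,W(\tau_1),\dots,W(\tau_{k-1})\big),\qquad Y=W(t^*).$$

*Step 1: the conditional risk at $t^*$ depends only on $Y$.* On $A$, the process $\tilde W(r)=W(t^*+r)-Y$ is a standard Wiener process independent of $(H,Y)$. From look $k$ onward, $\delta$ follows a plan $\Pi(H,Y)$ for observing $\tilde W$ at most $K-k$ times in $[0,T-t^*]$ and then deciding. Let $r(H,Y)$ be its conditional risk.

Define a randomized plan $\Pi_y$ as follows: draw an artificial history $H'$ from the conditional law of $H$ given $A$ and $Y=y$, and follow $\Pi(H',y)$. Let $u(y)$ be the risk of this plan started at $(t^*,y)$. By construction,
$$u(Y)=E_0[r(H,Y)\mid A,Y].$$
Also $r(H,Y)\le u(Y)$ a.s. on $A$, since otherwise switching to $\Pi_Y$ where the inequality fails would improve on $\delta$. Therefore
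$$r(H,Y)=u(Y)\quad\text{a.s. on }A. \tag{7}$$

On $A\cap[\nu=k,\chi=z]$, the left side of (7) is $G_{k,z}(t^*,Y)$. So the set
$$S=\{y:\ u(y)=G_{k,z}(t^*,y)\}$$
has positive Lebesgue measure. For $y\in S$, redefine $\Pi_y$ to stop at once with decision $z$. This leaves $u$ unchanged.

*Step 2: moving the look.* For $t\in[t_1,T)$, put $\rho=\{(T-t)/(T-t^*)\}^{1/2}$. Suppose look $k$ is taken at time $t$ and shows $y$. We may then apply $\Pi_y$ to the standard Wiener process $\rho^{-1}\{W(t+\rho^2r)-y\}$, $r\ge0$. The resulting procedure uses at most $K$ looks and ends by time $T$.

Let $\nu_y$, $\chi_y$ and $\sigma_y$ be the total number of looks, the decision and the additional sampling time under $\Pi_y$. The conditional risk of the rescaled plan is
$$U(t,y)=E\,G_{\nu_y,\chi_y}\big(t+\rho^2\sigma_y,\ y+\rho\tilde W(\sigma_y)\big).$$
The law of the random quantities here does not depend on $t$. By Lemma 2.1, $U$ is continuously differentiable in $t$, and for every $p>1$,
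$$|U|+|\partial_tU|\le C_p\,e^{p|y|^2/(2t)} \tag{8}$$
locally uniformly in $t\in[t_1,T)$. Moreover $U(t^*,\cdot)=u$. Writing $\dot u=\partial_tU(t^*,\cdot)$, we have
$$u=G_{k,z}(t^*,\cdot)\quad\text{and}\quad\dot u=\partial_tG_{k,z}(t^*,\cdot)\qquad\text{on }S. \tag{9}$$

For $t_1\le s<t<T$, define
$$J(s,x;t)=\int\phi_{t-s}(y-x)\,U(t,y)\,dy.$$
Taking $p<T/(T-t_1)$ in (8) shows that the integrand has Gaussian decay and may be differentiated in $t$.

By (7), the conditional risk of $\delta$ given $\mathcal G_{k-1}$ equals $J(\tau_{k-1},W(\tau_{k-1});t^*)$ on $A$. For each rational $t<T$, this is a.s. no larger than $J(\tau_{k-1},W(\tau_{k-1});t)$ on $A\cap[\tau_{k-1}<t]$. Otherwise, moving the look to $t$ where the inequality fails would improve on $\delta$. Hence
$$\partial_tJ\big(\tau_{k-1},W(\tau_{k-1});t^*\big)=0\quad\text{a.s. on }A.$$
Given $\mathcal G_{k-2}$, on $[\nu\ge k-1]$, the time $\tau_{k-1}$ is fixed and $W(\tau_{k-1})$ has a density. Since $P_0(A)>0$, there is an $s\in[t_1,t^*)$ for which $\partial_tJ(s,\cdot\,;t^*)$ vanishes on a set of positive Lebesgue measure.

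*Step 3: a differential equation for $u$.* Put $v=t^*-s$, and let $\mathcal T$ be the distribution $\dot u+\frac12\nabla^2u$. Then
$$\phi_v\mathcal T=\phi_v\dot u+\tfrac12\nabla^2(\phi_vu)-\nabla\cdot(u\nabla\phi_v)+\tfrac12u\nabla^2\phi_v .$$
By (8), this is a sum of derivatives of functions with Gaussian decay, so its Fourier–Laplace transform is entire. The identity $\partial_v\phi_v=\frac12\nabla^2\phi_v$ gives
$$e^{|x|^2/(2v)}\,\partial_tJ(s,x;t^*)=\big\langle\phi_v\mathcal T,\ e^{x\cdot y/v}\big\rangle .$$
An entire function which vanishes on a subset of $\mathbb R^d$ of positive measure vanishes identically. By uniqueness of Fourier transforms, $\phi_v\mathcal T=0$. Thus
$$\nabla^2u=-2\dot u\quad\text{in the sense of distributions on }\mathbb R^d. \tag{10}$$

*Step 4: the contradiction.* Both $u$ and $\dot u$ are locally bounded. By (10) and elliptic regularity (Rudin 1991, Theorem 8.12), $u$ has locally square-integrable weak derivatives up to order two.

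The weak gradient of a function vanishes a.e. on any set where the function is constant (Gilbarg and Trudinger 1983, Lemma 7.7). Apply this to $u-G_{k,z}(t^*,\cdot)$, and then to each of its first derivatives. It follows that $\nabla^2u=\nabla^2G_{k,z}(t^*,\cdot)$ a.e. on $S$. Together with (9) and (10), this gives $\mathcal HG_{k,z}(t^*,y)=0$ for almost every $y\in S$, contrary to hypothesis. □

**Theorem 3.2.** *Every test $\delta\in\mathcal D_1$ with an interior atom and with $0<\psi(\delta,0)<1$ is strongly improvable. In particular, this holds for a group sequential test of size in $(0,1)$ in each of the following cases:*

*(i) it stops at one of the looks $2,\dots,K-1$ with positive probability, even if $T=t_K$;*

*(ii) it takes a second look with positive probability, and $T>t_K$.*

**Proof.** Otherwise Proposition 2.1(a) makes $\delta$ a solution of Problem L for (4). There $\mathcal HG_{j,z}=g>0$, which contradicts Theorem 3.1. □

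Theorem 3.2 applies equally to adaptive tests whose sample size is a step function of the interim statistic, with some value in $(t_1,T)$. It also applies to the design of Mehta and Pocock (2011), which retains a planned sample size below the maximum when the interim result is outside a "promising zone."

We next return to the constrained Bayes problem of Leifer and Slud (2002), with the number of looks bounded.

**Corollary 3.1.** *Let $\pi$ be any prior. Let $L(t,z,\theta)$ be continuously differentiable in $t$ with $\partial_tL>0$, and suppose that $\sup_{t\le T,\,z}(|L|+\partial_tL)$ is $\pi$-integrable for every $T$. Fix $\alpha_0,\beta_0,\theta_1>0$. Suppose a group sequential test minimizes $\int E_\theta L(\tau,\chi,\theta)\,\pi(d\theta)$ among all tests with at most $K$ looks satisfying*
$$P_0(\chi=1)\le\alpha_0,\qquad P_{\theta_1}(\chi=0)\le\beta_0 .$$
*Then it almost surely takes only one look.*

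**Proof.** Take $T>t_K$ so large that a one-look test at $T$ satisfies both constraints strictly. By convexity, there are Lagrange multipliers $\lambda_0,\lambda_1\ge0$ for the minimization over $\mathcal D$. The test therefore solves Problem L with
$$G_{j,z}=\int L(t,z,\theta)\Lambda_\theta\,\pi(d\theta)+\lambda_0z+\lambda_1(1-z)\Lambda_{\theta_1}.$$
These functions are regular by (3), and $\mathcal HG_{j,z}=\int\partial_tL\,\Lambda_\theta\,d\pi>0$. Apply Theorem 3.1. □

## 4 Algebraic Sample-Size Rules

Theorem 3.2 excludes constant look-times. For the last look, a much larger class of rules can be excluded.

### 4.1 The equation for the last look

**Lemma 4.1.** *Let $\delta$ solve Problem L for functions (4) with the properties in Proposition 2.1, and let $P_0(\nu\ge2)>0$. Then $\kappa>0$, and $D(t,\cdot)$ has a unique zero $w(t)$ for each $t\in[t_1,T]$. The function $w$ extends holomorphically to a neighborhood of $[t_1,T]$.*

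*Suppose look $K-1$ occurs at time $t_0$ and shows $x$. The conditional risk of taking the last look at $t=t_0+s$, followed by the best decision, is*
$$J_x(s)=t\,g(t_0,x)+Kh(t_0,x)+\int_{w(t)}^\infty\phi_s(y-x)D(t,y)\,dy, \tag{11}$$
*and*
$$J_x'(s)=g(t_0,x)-\tfrac12\,\kappa(t,w(t))\,\phi_s(x-w(t)). \tag{12}$$

**Proof.** The function $D(t,\cdot)$ is nonincreasing and equals $\phi_{T-t}*D(T,\cdot)$. By monotone convergence, its limits at $\pm\infty$ do not depend on $t$. If $D$ did not change sign, one decision would always be best. Since $g>0$, stopping at $t_1$ would then be strictly better than $\delta$.

So $D(t,\cdot)$ changes sign for every $t$. It follows that $\kappa>0$, and the implicit function theorem gives the assertions about $w$.

Formula (11) follows from the martingale property of $g$ and $h$. When its integral is differentiated, the moving endpoint contributes nothing, because $D(t,w(t))=0$. What remains is
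$$\tfrac12\int_{w(t)}^\infty\big\{\phi_s''(y-x)D-\phi_s(y-x)\,\partial_y^2D\big\}\,dy=\tfrac12\,\phi_s(w(t)-x)\,\partial_yD(t,w(t)).\qquad\square$$

An optimal $s\in(0,T-t_0)$ therefore satisfies
$$s\,g(t_0,x)^2\exp\Big\{\frac{(x-w(t_0+s))^2}{s}\Big\}=A(s), \tag{13}$$
where $A(s)=\{\frac12\phi(0)\,\kappa(t_0+s,w(t_0+s))\}^2$ is positive on $[0,T-t_0]$. When errors are weighted only at two drifts, this is equation (55) of Leifer and Slud (2002); see also Pilz et al. (2019).

### 4.2 No solution is algebraic

**Lemma 4.2.** *Fix $t_0\in[t_1,T)$. For each $s\in(0,T-t_0)$, at most two real $x$ satisfy (13). If $Q$ is a nonzero polynomial, at most countably many such pairs $(x,s)$ also satisfy $Q(x,s)=0$.*

**Proof.** The function $\log g(t_0,\cdot)$ is convex. So the logarithm of the left side of (13) is strictly convex in $x$, which proves the first assertion.

Suppose the second assertion fails. Then uncountably many values of $s$ occur. Passing to a factor, we may assume that $Q$ is irreducible over $\mathbb C$; it then has positive degree in $x$. Off a finite set $\Sigma\subset\mathbb C$ containing $0$, the roots $x(s)$ of $Q$ are locally holomorphic and can be continued along every path.

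Let $\mathcal N$ be a convex complex neighborhood of $[0,T-t_0]$ on which $w(t_0+s)$ and $A(s)$ are holomorphic. The function $g(t_0,\cdot)$ is entire, and
$$|g(t_0,x)|\le\pi(\mathbb R)\,e^{|x|^2/(2t_0)}. \tag{14}$$
Some local branch $x(s)$ satisfies (13) at uncountably many points, and hence identically. Continue this branch within $\mathcal N\setminus\Sigma$ to a punctured neighborhood of $0$. By Puiseux's theorem, for some integer $l\ge1$ the substitution $s=\zeta^l$ makes $x$ a meromorphic function of $\zeta$ near $0$. Equation (13) persists for all small $\zeta\ne0$.

The function $H(\zeta)=(x-w(t_0+s))^2/s$ is also meromorphic, and $|x|^2\le C+2|s||H|$. By (14), the left side of (13) has modulus at most
$$C'\,|s|\,\exp\big\{\operatorname{Re}H+2|s||H|/t_0\big\}.$$
If $H$ has no pole at $0$, this bound tends to $0$ with $\zeta$. If $H$ has a pole, the bound tends to $0$ along a sequence $\zeta\to0$ on which $H$ is real and tends to $-\infty$. Either case contradicts $A(0)>0$. □

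**Theorem 4.1.** *Let $\delta\in\mathcal D_1$ be a test with $0<\psi(\delta,0)<1$. Let $Q$ be a nonzero polynomial in two variables, whose coefficients may be $\mathcal G_{K-2}$-measurable. If*
$$P_0\big(\nu=K,\ \tau<T,\ Q(W(\tau_{K-1}),\,\tau-\tau_{K-1})=0\big)>0,$$
*then $\delta$ is strongly improvable, whatever its terminal decision rule.*

**Proof.** Otherwise Proposition 2.1(a) and Lemma 4.1 apply. Comparison with rational look-times, as in the proof of Theorem 3.1, shows that (13) holds a.s. on $[\nu=K,\tau<T]$, with $t_0=\tau_{K-1}$, $x=W(t_0)$ and $s=\tau-t_0$.

Condition on $\mathcal G_{K-2}$. On $[\nu\ge K-1]$, the time $t_0$ and the polynomial $Q$ are then fixed, while $x$ has a density. By Lemma 4.2, the event in the theorem confines $x$ to a countable set. It therefore has probability zero, a contradiction. □

**Remark 4.1.** A two-look rule with conditional power $1-\beta$ chooses
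$$s=\big\{(\bar c+\Phi^{-1}(1-\beta))/\hat\theta\big\}^2,$$
where $\bar c$ is the critical value for the standardized second increment, and $\hat\theta$ is either $x/t_1$ or a design value. For the weighted statistic of Cui et al. (1999), $\bar c$ is linear in $x$. For the circular rule of Proschan and Hunsberger (1995), $\bar c^{\,2}$ is quadratic in $x$. For the unweighted statistic with a fixed critical value, $\bar c$ is algebraic in $(x,s)$. Each of these designs is thus strongly improvable as soon as its formula is used, below the maximal duration, with positive probability. □

**Remark 4.2.** Let $K=2$ and $0<\psi(\delta,0)<1$. Unless $\delta$ is strongly improvable, announcing a second look-time below $T$ reveals $W(t_1)$ up to at most two possibilities, by Lemma 4.2. Disclosure of interim results is a known objection to conditional power rules (Anderson and Pedley 2026). It cannot be avoided by any admissible two-look rule which uses such times. □

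## 5 Classification of Standard Group Sequential Tests

Among standard tests, Theorem 3.2 leaves only the case $K=2$, $t_2=T$. For such a test put
$$\sigma=\sqrt{T-t_1},\qquad u=\frac{b_1-c}{\sigma},\qquad v=\frac{c-a_1}{\sigma}.$$
Let $M(x)=\{1-\Phi(x)\}/\phi(x)$ be Mills' ratio, and define
$$\Psi(u,v)=\frac{M(u)-M(v)}{v-u}=\int_0^\infty\!\!\int_0^1y\,e^{-y\{(1-r)u+rv\}-y^2/2}\,dr\,dy .$$
The integral also defines $\Psi(u,u)$. It shows that $\Psi$ is symmetric and decreasing in each argument.

**Theorem 5.1.** *A standard group sequential test is improvable unless*
$$K=2,\qquad t_2=T,\qquad a_1\text{ and }b_1\text{ are finite},\qquad \Psi(u,v)\le\tfrac12 . \tag{15}$$
*If (15) holds and $B$ is large, no test in $\mathcal D_1$ dominates it on $[-B,B]$.*

**Proof.** By Theorem 3.2 we may assume $K=2$ and $t_2=T$. Write $g(x)=g(t_1,x)$.

*Necessity of (15).* Suppose $\delta$ is not improvable. By Proposition 2.1(b), it solves Problem L for (4) with $h=0$. Its final decision must be the best one, so $w(T)=c$.

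Given $W(t_1)=x$, acceptance has risk $t_1g(x)$, rejection has risk $t_1g(x)+D(t_1,x)$, and continuation for time $s$ has risk $J_x(s)$. The action prescribed by $\delta$ is optimal for almost every $x$. By continuity, it is optimal on the closure of the interval where it is prescribed.

On the closed continuation interval we thus have $J_x'(\sigma^2)\le0$. With $\kappa_0=\kappa(T,c)$, this reads
$$g(x)\le\tfrac12\,\kappa_0\,\phi_{\sigma^2}(x-c). \tag{16}$$
Since $\log g$ is convex, (16) forces $a_1$ and $b_1$ to be finite.

At $b_1$, rejection and continuation to $T$ have equal risk. Hence
$$\sigma^2g(b_1)=\int_0^\infty D(T,c-\sigma y)\,\phi(u+y)\,dy. \tag{17}$$
The function $\kappa(T,\cdot)$ is log-convex, so for some real $\mu$ we have $\kappa(T,c+\sigma r)\ge\kappa_0e^{\mu r}$ for all $r$. Therefore $D(T,c-\sigma y)\ge\sigma\kappa_0\int_0^ye^{-\mu r}dr$ for $y\ge0$, and (17) gives
$$\sigma^2g(b_1)\ge\sigma\kappa_0\,\phi(u)\,\Psi(u,u+\mu). \tag{18}$$
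Comparing with (16) at $x=b_1$ yields $\Psi(u,u+\mu)\le\frac12$. The same argument at $a_1$, using $-D(T,c+\sigma y)\ge\sigma\kappa_0\int_0^ye^{\mu r}dr$, yields $\Psi(v,v-\mu)\le\frac12$.

Either $u+\mu\le v$ or $v-\mu\le u$. In both cases, symmetry and monotonicity give $\Psi(u,v)\le\frac12$.

*Sufficiency of (15).* Put
$$\theta_1=\frac{v-u}\sigma,\qquad w(t)=c-\frac{\theta_1(T-t)}2,\qquad D(t,y)=\frac{1-e^{\theta_1(y-w(t))}}{\theta_1},$$
with $D=c-y$ when $\theta_1=0$. Then $\mathcal HD=0$, $\kappa(t,w(t))=1$ and $w(t_1)=(a_1+b_1)/2$.

Write $\xi=x-w(t_1)$ and $\xi_0=(b_1-a_1)/2$. Take $h=0$, and let $g$ be the multiple of $\Lambda_{\theta_1/2}$ with $g(x)=\gamma e^{\theta_1\xi/2}$, for a constant $\gamma>0$ chosen below. The best immediate decision has risk $J_x(0+)$, and it is rejection exactly when $\xi>0$. By (12), continuing for time $s$ saves $g(x)F(\xi,s)$, where
$$F(\xi,s)=\int_0^s\{\omega(\xi,r)-1\}\,dr,\qquad \omega(\xi,r)=\frac{\phi_r(\xi)\,e^{-\theta_1^2r/8}}{2\gamma}.$$
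The function $\omega$ decreases in $|\xi|$. It is unimodal in $r$, because
$$r^2\,\partial_r\log\omega=\tfrac12\xi^2-\tfrac12r-\tfrac18\theta_1^2r^2$$
is decreasing; compare Lemma A.2 of Leifer and Slud (2002).

Choose $\gamma$ so that $F(\xi_0,\sigma^2)=0$. Then (17) holds, and (18) is an equality with $\mu=v-u$. Condition (15) therefore gives (16) at $b_1$, which says that $\omega(\xi_0,\sigma^2)\ge1$.

If $|\xi|\le\xi_0$, then $\omega(\xi,\sigma^2)\ge1$. By unimodality, $F(\xi,\cdot)$ first decreases and then increases on $[0,\sigma^2]$, where either phase may be absent. Since $F(\xi,\sigma^2)\ge0=F(\xi,0)$, its maximum is at $\sigma^2$. If $|\xi|\ge\xi_0$, then
$$F(\xi,s)\le F(\xi_0,s)\le F(\xi_0,\sigma^2)=0,$$
so stopping is optimal. Thus $\delta$ solves Problem L.

Among tests of a given size, the risk just minimized is a constant, plus a positive multiple of $N(\cdot,\theta_1/2)$, minus a positive multiple of $\{\psi(\cdot,\theta_1)-\psi(\cdot,0)\}/\theta_1$. The last quotient is read as a derivative when $\theta_1=0$. A test dominating $\delta$ on $[-B,B]$ with $B>|\theta_1|$ would have strictly smaller risk, which is impossible. □

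When $\theta_1\neq0$, the exceptional tests thus solve a problem of the type of Kiefer and Weiss (1957). Given the first look-time, they minimize expected duration at the midpoint of two drifts at which the power is prescribed.

**Remark 5.1.** Take two equal groups, the usual efficacy boundaries for nominal one-sided level $0.025$, and a futility boundary $z_a=a_1/\sqrt{t_1}$.

For the O'Brien–Fleming boundary, $b_1=c=2.797\sqrt{t_1}$, so $u=0$. Since $\Psi(0,v)=\frac12$ at $v\approx1.454$, the test is exceptional when $z_a$ is finite and below about $1.34$.

For the Pocock boundary $2.178$, we have $u\approx-0.902$, and the threshold is $v\approx4.85$, or $z_a\approx-1.77$.

So for $z_a$ between $0$ and $1$, the Pocock test can be improved without raising its maximal duration, while the O'Brien–Fleming test is not improvable. Without a futility boundary, both are improvable. □

## 6 Example of an Explicit Improvement

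For standard tests, a dominating procedure can be written down directly. Let $K\ge3$ and $k=K-1$, and suppose that $b_k<\infty$; the case where only $a_k$ is finite is symmetric. Let $f_j$ be the $P_0$-subdensity of $W(t_j)$ on $[\nu\ge j]$, and put $s=t_k-t_{k-1}$.

Choose five disjoint bounded intervals in $(a_{k-1},b_{k-1})$, or three if $a_k=-\infty$. Let $\eta$ be constant on each of them and zero elsewhere, and set
$$p(y)=\int\eta(x)f_{k-1}(x)\,\phi_s(y-x)\,dx.$$
Choose $\eta\not\equiv0$ so that
$$p=p'=0\quad\text{at each finite endpoint of }(a_k,b_k). \tag{19}$$
This is a homogeneous linear system with one more unknown than equations.

The Laplace transform of a nonzero function has no more real zeros, counted with multiplicity, than the function has sign changes (Pólya and Szegő 1976, Part Five, Chapter 1). Apply this to $p(y)e^{y^2/(2s)}$. It shows that the zeros in (19) are exactly double and that there are no others. Changing the sign of $\eta$ if necessary, we have $p<0$ except at those points.

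Define $\delta_\varepsilon$ by three changes to $\delta$:

1. Take look $k$ at time $t_k+\varepsilon\,\eta(W(t_{k-1}))$.
2. Replace $b_k$ by $b_k+\varepsilon^{3/2}$.
3. Adjust $c$ to restore the size.

**Proposition 6.1.** *For every $B$, the test $\delta_\varepsilon$ dominates $\delta$ on $[-B,B]$ for all sufficiently small $\varepsilon>0$.*

**Proof.** First make only change 1. Apart from terms not depending on $\varepsilon$, both $\psi$ and $N$ have the form
$$\int_{a_{k-1}}^{b_{k-1}}\!\!\int f_{k-1}(x)\,\phi_{s+\varepsilon\eta(x)}(y-x)\,R(t_k+\varepsilon\eta(x),y)\,dy\,dx .$$
On the acceptance, continuation and rejection intervals, respectively, the ratio $R(t,y)/\Lambda_\theta(t,y)$ equals
$$0,\quad \Phi\Big(\frac{y+\theta(t_K-t)-c}{\sqrt{t_K-t}}\Big),\quad 1\qquad\text{for }\psi,$$
and $t,\ t_K,\ t$ for $N$.

The derivative at $\varepsilon=0$ is $\int(\frac12p''R+p\,\partial_tR)\,dy$. Integrate by parts twice on each interval. By (19) there are no boundary terms, so the derivative is the sum of $\int p\,\mathcal HR\,dy$ over the intervals. Hence, for every real $\theta$,
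$$\partial_\varepsilon\psi=0,\qquad \partial_\varepsilon N=\int_{(a_k,b_k)^c}p(y)\,\Lambda_\theta(t_k,y)\,dy<0. \tag{20}$$

Now also raise $b_k$ by $\beta$. All quantities are smooth in $(\varepsilon,\beta,c,\theta)$, and at the original test
$$\partial_c\psi=-f_K(c)\Lambda_\theta(t_K,c),\qquad \partial_\beta\psi=-f_k(b_k)\int_{-\infty}^c\phi_{t_K-t_k}(y-b_k)\Lambda_\theta(t_K,y)\,dy .$$
The implicit function theorem gives a smooth $c(\varepsilon,\beta)$ which preserves the size. With this choice, the $\varepsilon$-derivative of the power is still zero, and its $\beta$-derivative is $\theta\,\Xi(\theta)$, where
$$\Xi(\theta)=f_k(b_k)\int_{-\infty}^c\phi_{t_K-t_k}(y-b_k)\,\frac{\Lambda_\theta(t_K,c)-\Lambda_\theta(t_K,y)}{\theta}\,dy .$$
This function is continuous and positive, including at $\theta=0$. Uniformly on $[-B,B]$, Taylor's formula gives
$$\frac{\Delta\psi(\theta)}\theta=\beta\,\Xi(\theta)+O(\varepsilon^2+\beta^2),\qquad \Delta N(\theta)=\varepsilon\,\partial_\varepsilon N+O(|\beta|+\varepsilon^2).$$
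With $\beta=\varepsilon^{3/2}$ and $\varepsilon$ small, the first expression is positive and the second is negative. □

Equation (20) displays the source of the inadmissibility: a small data-dependent shift of one look saves time at every drift while leaving the entire power function unchanged to first order. For fixed $\varepsilon$, the strict inequalities persist when the shifted look-times are rounded to a sufficiently fine grid and $c$ is readjusted. The improvement therefore also applies to sufficiently large trials with normal observations and integer sample sizes.

## 7 Several Parameters and Several Decisions

Return to general $d$ and $Z$. An *error criterion* is a pair $(\Theta_i,Z_i)$ consisting of a nonempty compact set of drifts and a nonempty set of decisions regarded as wrong there. Finitely many criteria are *consistent* if, at each $\theta$, some decision is wrong under none of them. Examples include size and power requirements for two-sided tests, and familywise error and power requirements for several endpoints, with the alternatives separated from the null hypotheses.

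Let $\Theta\subset\mathbb R^d$ be nonempty and compact. Let $\mathcal L\subset C^1[t_1,T]^Z$ be a nonempty compact family of losses $\ell(t,z)$ with $\partial_t\ell>0$. These may include the costs of correct but late decisions considered by Leifer and Slud (2002).

**Theorem 7.1.** *Let $\delta\in\mathcal D_1$ have an interior atom and take every decision with positive probability. For any finite consistent list of error criteria, there is a nonrandomized $\delta'\in\mathcal D_1$ for which all of the following are strictly smaller than for $\delta$:*

*(i) $P_\theta(\chi\in Z_i)$, for every $i$ and every $\theta\in\Theta_i$;*

*(ii) $E_\theta\,\ell(\tau,\chi)$, for every $\theta\in\Theta$ and every $\ell\in\mathcal L$;*

*(iii) $E_\theta\,\nu$, for every $\theta\in\Theta$.*

**Proof.** By Lemma 2.2 and Remark 2.1, applied with a finite net in $\mathcal L$, it suffices to find a randomized $\delta'$. Suppose none exists. Then the convex set of differences misses the open negative cone in $\prod_iC(\Theta_i)\times C(\Theta\times\mathcal L)\times C(\Theta)$. Separation gives nonnegative measures $m_i$, $\pi$, $\varrho$, not all zero, such that $\delta$ solves Problem L with
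$$G_{j,z}=\int\ell(t,z)\Lambda_\theta\,\pi(d\theta,d\ell)+j\int\Lambda_\theta\,d\varrho+\int\Lambda_\theta\,d\mu_z,\qquad \mu_z=\sum_{i:\,z\in Z_i}m_i .$$
If $\pi\ne0$, then $\mathcal HG_{j,z}>0$, contradicting Theorem 3.1.

So $\pi=0$. By Lemma 2.3 and uniqueness of Laplace transforms, $\varrho=0$ and the measures $\mu_z$ all coincide. But $\mu_z$ is carried by the set of drifts at which $z$ is wrong, and by consistency these sets have empty intersection. Hence every $\mu_z$ vanishes, and so does every $m_i$. This is a contradiction. □

In particular, the two-sided tests of Pocock and of O'Brien and Fleming with three or more looks are inadmissible in this sense.

## 8 Unbounded Ranges of Drifts and Concluding Remarks

Part (II) of Problem D lowers the expected duration and the combined risk on all of $\mathbb R$, but lowers the error probabilities only on $[-B,B]$. This restriction cannot be removed. The proof lets the parameter tend to infinity, as in Birnbaum (1955) and Stein (1956).

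**Proposition 8.1.** *Let $\delta$ be a standard test with all boundaries finite. If $\delta'\in\mathcal D$ satisfies $q(\delta',\theta)\le q(\delta,\theta)$ and $N(\delta',\theta)\le N(\delta,\theta)$ for all real $\theta$, then $(\tau',\chi')=(\tau,\chi)$ a.s.*

**Proof.** Put $a_K=b_K=c$. Suppose inductively that the two tests have the same duration and decision on $[\tau<t_j]$, and let $C=[\tau\ge t_j]$. For large positive $\theta$, (1) gives
$$P_\theta(\chi'=0,\,C)\le P_\theta(\chi=0,\,C)\le\max_{i\ge j}\Lambda_\theta(t_i,a_i)=\Lambda_\theta(t_j,a_j).$$
For $j>1$, the previous induction step also gives $\tau'\ge t_{j-1}$ on $C$. Thus in all cases $C$ is determined by time $\tau'$, and the left side equals $E_0[\Lambda_\theta(\tau',W(\tau'));\chi'=0,C]$.

Divide by $\Lambda_\theta(t_j,a_j)$ and apply Fatou's lemma as $\theta\to\infty$. On $C\cap[\chi'=0]$, it follows that either $\tau'>t_j$, or $\tau'=t_j$ and $W(t_j)\le a_j$. The same argument applies to rejections as $\theta\to-\infty$. So $\tau'\ge t_j$ on $C$, with equality only if $\delta$ stops at $t_j$ with the same decision.

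Let $\eta$ be the time from $t_j$ to the next look of $\delta'$, with $\eta=0$ if there is none. It is determined by $V$ and the path up to $t_j$. Therefore
$$E_0\big[\eta\,\Lambda_\theta(t_j,W(t_j));C\big]\le E_\theta[\tau'-t_j;C]\le E_\theta[\tau-t_j;C]\le T\max\{\Lambda_\theta(t_j,a_j),\Lambda_\theta(t_j,b_j)\}.$$
Letting $\theta\to\pm\infty$ shows that $\eta=0$ a.s. on $C\cap[W(t_j)\notin[a_j,b_j]]$. Hence the tests agree on $[\tau=t_j]$, which completes the induction. □

By Theorem 3.2, this obstruction comes only from arbitrarily large drifts when $K\ge3$.

Our theorems give no lower bound on the amount saved. The computations of Jennison and Turnbull (2006) suggest that it is small for well-chosen fixed schedules, so convenience or concealment of interim results may still justify them. What the theorems exclude is a justification by error probabilities, number of analyses, and smoothly increasing costs of time. In the exceptional case (15) we have held the first look-time fixed, and whether moving it permits domination on every bounded range remains open.

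## A Appendix

### A.1 Proof of Lemma 2.1

For $\eta>0$, the process
$$(\eta+r)^{-d/2}\exp\big\{|W_0(r)|^2/(2(\eta+r))\big\}$$
is a martingale, being a multiple of a normal mixture of the $\Lambda_\theta(r,W_0(r))$. Its value at $T$ lies in $L^{p_2}$ for $1<p_2<1+\eta/T$. By Doob's inequality,
$$\Gamma_0=\sup_{r\le T}\exp\big\{p_2|W_0(r)|^2/(2(\eta+r))\big\}$$
is integrable.

Choose $\eta$ so small that $t-\rho_0^2\eta\ge t/\sqrt p$ for all $t\ge t_1$. Then choose $1<p_1<p_2<\min(\sqrt p,\,1+\eta/T)$. By the Cauchy–Schwarz inequality,
$$\frac{|y+\rho W_0(r)|^2}{t+\rho^2r}\le\frac{|y|^2}{t-\rho^2\eta}+\frac{|W_0(r)|^2}{\eta+r}.$$
Apply the regularity bound with exponent $p_1$. The factor $1+|W_0(r)|$ is absorbed on passing from $p_1$ to $p_2$. The lemma follows with $\Gamma$ a constant multiple of $\Gamma_0$. □

### A.2 Completion of the proof of Proposition 2.1

Suppose part (II) of Problem D has no solution. Let $\mathcal D_c$ be the convex class of tests in $\mathcal D_1$ which follow $\delta$ whenever $|W(t_1)|$ exceeds some constant. For $\delta'\in\mathcal D_c$, the differences $\Delta N$ and $\Delta\psi$ have Gaussian decay in $\theta$. Replace the first component of (5) by the three functions
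$$\begin{aligned}f_0&=\Delta N&&\text{on }[-\infty,\infty],\\ f_-&=\Delta N+Be^{B|\theta|}\Delta\psi&&\text{on }[-\infty,0],\\ f_+&=\Delta N-Be^{B|\theta|}\Delta\psi&&\text{on }[0,\infty].\end{aligned}$$
They are continuous on these compact intervals and vanish at $\pm\infty$.

Let $\delta^\flat$ look once, at $t_1/2$, and reject when $W(t_1/2)>0$. Assign to it the upper bounds
$$f_0=-t_1/2,\qquad f_\pm=-t_1/2+Be^{B|\theta|}\,\Phi\big(-|\theta|\sqrt{t_1/2}\,\big),$$
together with its true values for the remaining components. Extend these assignments linearly to mixtures of $\delta^\flat$ with members of $\mathcal D_c$, and define $\mathcal S$ as before.

If $(0,0)$ belonged to $\mathcal S$, the corresponding mixture would solve (II), with (2) following from compactness of the intervals. Separation therefore gives a nonzero functional which is nonnegative on $\mathcal S$. It consists of $\varrho$, $m$ and $\lambda$ as before, finite measures $\pi_0,\pi_-,\pi_+$ on the finite parts of the three intervals, and nonnegative masses at $\pm\infty$.

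The masses at $\pm\infty$ contribute nothing on $\mathcal D_c$. By (1) and Fubini's theorem, $\delta$ solves Problem L for (4), with $\pi=\pi_0+\pi_-+\pi_+$ and
$$D=\lambda-\int\frac{\Lambda_\theta-1}\theta\,dm+\int Be^{B|\theta|}\Lambda_\theta\,d(\pi_--\pi_+).$$
This function is regular by (3), is holomorphic for $\operatorname{Re}t>0$, and satisfies $\mathcal HD=0$. Moreover
$$-\partial_yD=\int\Lambda_\theta\,dm+\int B|\theta|e^{B|\theta|}\Lambda_\theta\,d(\pi_-+\pi_+).$$

Finally, suppose $\pi=0$. Then $D$ has the form (6), and Lemma 2.3 again gives $\varrho=0$, $m=0$ and $\lambda=0$. The functional would consist only of masses at $\pm\infty$, and so would be negative at the vector assigned to $\delta^\flat$. That vector lies in the closure of $\mathcal S$, a contradiction. Hence $\pi\ne0$. □
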